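# One Model for Every Value Function: Sharp Oracle Inequalities for Value-Aware Model Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a transition kernel for planning when the model class does not contain the true dynamics. Farahmand, Barreto, and Nikovski showed that Value-Aware Model Learning (VAML) competes with the best single model up to an error of order $p\sqrt{\log p/n}$, given $n$ samples and $p$ value features. We construct one kernel that competes, for all value functions at once, with the model that is best *for that value function*. If the model class has metric entropy $O(u^{-2\alpha})$ with $0<\alpha<1$, the excess error is $O(n^{-1/(1+\alpha)}+\min\{p\log n/n,\,n^{-1/2}\})$. The same kernel has excess VAML loss $O(n^{-1/(1+\alpha)})$ in every dimension. We prove lower bounds that match both rates except for the factor $\log n$. We also extend the guarantee to nonlinear value function spaces, and show that no method that selects or mixes the given models can achieve it.

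## 1 INTRODUCTION

A model-based reinforcement learning agent estimates the transition kernel $\mathcal P^*$ and gives the estimate to a planner. Suppose that it has $n$ i.i.d. samples $(Z_t,X_t')$. The state-action pair $Z_t\in\mathcal Z=\mathcal X\times\mathcal A$ has an unknown distribution $\nu$, and $X'_t\sim\mathcal P^*_{Z_t}$. A value-based planner uses a model $\mathcal P$ only through expectations $\mathcal P_zV=\int V(x')\mathcal P(dx'|z)$, with $V$ in a value function space $\mathcal F$. The relevant error is therefore

$$\ell(\mathcal P;V)=\int|(\mathcal P_z-\mathcal P_z^*)V|^2\,d\nu(z).$$

The learner does not know which $V$ the planner will need. Farahmand et al. [2017] take a supremum over $V$, either inside or outside the integral:

$$L_{\rm in}(\mathcal P)=\int\sup_{V\in\mathcal F}|(\mathcal P_z-\mathcal P_z^*)V|^2\,d\nu(z),\qquad L_{\rm out}(\mathcal P)=\sup_{V\in\mathcal F}\ell(\mathcal P;V).$$

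They consider the linear space

$$\mathcal F=\{V_\theta=\langle\theta,\phi\rangle:\|\theta\|\le1\},\qquad \phi:\mathcal X\to\mathbb R^p,\quad \sup_x\|\phi(x)\|\le1,\tag{1}$$

and a model class $\mathcal M$ with metric entropy of order $(B/u)^{2\alpha}$. Their main result (Theorem 2) states that, with probability at least $1-\delta$, the empirical minimizer satisfies

$$L_{\rm in}(\hat{\mathcal P})\le\inf_{\mathcal P\in\mathcal M}L_{\rm in}(\mathcal P)+c(1+B^\alpha)\,p\sqrt{\frac{\log(p/\delta)}n}+\frac{16\log(4/\delta)}{3n}.\tag{2}$$

They expect the dependence on $p$ to be improvable, remark that a faster rate would increase the constant in front of the infimum, and leave $L_{\rm out}$ to future work.

The benchmark in (2) can also be improved. Suppose that we have two simulators of a delivery vehicle. One predicts its position well and the other predicts its battery level well. Both have a large VAML loss, so (2) promises little, even for a value function that depends only on position. Can a single learned kernel be as accurate, on each value function, as the model best suited to it?

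To answer this, we consider three excess losses:

$$\begin{aligned}
\mathrm{Reg}_{\rm in}&=L_{\rm in}(\hat{\mathcal P})-\inf_{\mathcal P\in\mathcal M}L_{\rm in}(\mathcal P),\\
\mathrm{Reg}_{\rm out}&=L_{\rm out}(\hat{\mathcal P})-\inf_{\mathcal P\in\mathcal M}L_{\rm out}(\mathcal P),\\
\mathrm{Reg}_{\rm all}&=\sup_{V\in\mathcal F}\Big[\ell(\hat{\mathcal P};V)-\inf_{\mathcal P\in\mathcal M}\ell(\mathcal P;V)\Big].
\end{aligned}$$

In the last one the comparator depends on $V$, so $\mathrm{Reg}_{\rm out}\le\mathrm{Reg}_{\rm all}$. We define an estimator in Section 2, analyze it in Section 3, and prove lower bounds in Section 4. For fixed $B$ and $\delta$, the rates are as follows.

| Excess loss | Farahmand et al. | Our upper bound | Our lower bound |
|---|---|---|---|
| $\mathrm{Reg}_{\rm in}$ | $p\sqrt{\log p/n}$ | $n^{-\frac1{1+\alpha}}$ | $n^{-\frac1{1+\alpha}}$ |
| $\mathrm{Reg}_{\rm out}$, $\mathrm{Reg}_{\rm all}$ | none | $n^{-\frac1{1+\alpha}}+\min\{\frac{p\log n}n,\frac1{\sqrt n}\}$ | $n^{-\frac1{1+\alpha}}+\min\{\frac pn,\frac1{\sqrt n}\}$ |

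The first row is the vector-valued counterpart of a known result for scalar regression [Rakhlin et al., 2017]. The second row is our main contribution. The estimator builds on defensive forecasting with expert evaluators [Chernov and Vovk, 2009]. Section 5 discusses this and other related work.

## 2 SIMULTANEOUS VALUE-AWARE MODEL LEARNING

The idea is easiest to see when $\mathcal M$ and $\mathcal F$ are finite. Keep a weight $w_{V,\mathcal P}$ for each pair. At input $z$, predict the distribution $q$ that minimizes $\sum w_{V,\mathcal P}|\mathcal P_zV-qV|^2$. Moving $q$ towards a point mass cannot decrease this objective, so

$$\sum w_{V,\mathcal P}\,(V(x')-qV)(\mathcal P_zV-qV)\le0\qquad\text{for every }x'.$$

Thus, whatever next state occurs, the corrections proposed by the models do not help on weighted average. Multiplicative updates of the weights turn this into a guarantee for each pair.

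We need two further ingredients. A hierarchy of clipped approximations handles infinite classes under the unknown $\nu$. Gradient ascent over operators handles (1) without covering $\mathcal F$, which removes the dependence on its dimension.

Throughout, $n\ge2$, $m=\lfloor n/2\rfloor$, and $\alpha,\delta\in(0,1)$. The letter $c$ denotes positive constants that depend only on $\alpha$. We allow $p=\infty$ in (1), meaning that $\phi$ takes values in a separable Hilbert space. As usual, we assume that suprema and choices of covers are measurable, which can always be arranged for countable classes.

### 2.1 Tasks

A *task* is a pair $\tau=(\psi,f)$ of measurable maps, from $\mathcal X$ and $\mathcal Z$ respectively, into the unit ball of a separable Hilbert space. We regard $f(z)$ as a competing prediction of $\mathcal P_z^*\psi$. For an operator $0\preceq W\preceq I$, write $\|v\|_W^2=\langle v,Wv\rangle$. The regret of a kernel $\mathcal Q$ is

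$$\mathrm{Reg}(\mathcal Q;\tau,W)=\int\Big(\|\mathcal Q_z\psi-\mathcal P^*_z\psi\|_W^2-\|f(z)-\mathcal P_z^*\psi\|_W^2\Big)d\nu(z).$$

A finite sequence $z_1,\dots,z_N$ defines the following distance between tasks:

$$\max\Big\{\sup_x\|\psi(x)-\psi'(x)\|,\ \Big(\frac1N\sum_i\|f(z_i)-f'(z_i)\|^2\Big)^{1/2}\Big\}.$$

For a set $\mathcal T$ of tasks, $\mathcal N(u,\mathcal T)$ is the supremum, over all finite sequences, of the size of a smallest $u$-cover. All covers have their centers in the set being covered.

A *family* is a triple $(\mathcal T,\mathcal W,\varepsilon)$. Here $\mathcal T$ is a set of tasks with a common Hilbert space, $\varepsilon>0$, and $\mathcal W$ is either $\{I\}$ or

$$\mathcal S=\{W\succeq0:\|W\|_{\rm HS}\le1\},$$

where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Set $\beta=0$ in the first case and $\beta=m^{-1/2}$ in the second. For $k\ge0$, define

$$u_k=2^{-k}\sqrt\varepsilon,\qquad b_k=2^{-(1+\alpha)k},\qquad h_k=mu_k^2/b_k^2=m\varepsilon4^{\alpha k}.$$

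The family is *admissible* if

$$\log(16/\delta)/m\le\varepsilon\le1\qquad\text{and}\qquad\log\mathcal N(u_k,\mathcal T)\le h_k\ \text{ for all }k\ge0.$$

For an admissible family, let $K$ be the largest $k$ with $u_k\le b_k$. Then

$$2\le\frac{b_{k-1}}{b_k}\le4,\qquad\sum_{k\ge0}\frac{u_k^2}{b_k}\le c\varepsilon,\qquad 1+k+\sum_{j\le k}h_j\le ch_k,\qquad u_K\le b_K\le4\varepsilon.\tag{3}$$

For the last claim, note that $b_K\le4b_{K+1}<4u_{K+1}=2u_K$, so $b_K\le4u_K^2/b_K\le4\varepsilon$.

### 2.2 Tests

For each family and each $k\le K$, let $\mathcal T_k$ be a smallest $u_k$-cover with respect to the held-out inputs $Z_{m+1},\dots,Z_{2m}$.

A *test* $\iota$ of level $k\le K$ consists of a family and a sequence $(\psi_j,f_j)\in\mathcal T_j$, $j=0,\dots,k$, such that $\sup_x\|\psi_j(x)-\psi_{j-1}(x)\|\le3u_j$ for $j\ge1$. Let $\Delta_j(z)$ be the projection of $f_j(z)-f_{j-1}(z)$ onto the centered ball of radius $2b_{j-1}$, and put

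$$\tilde f_j=f_0+\Delta_1+\dots+\Delta_j.$$

By (3), $\|\tilde f_j\|\le5$. For an input $z$, a distribution $q$ on $\mathcal X$, and a state $x'$, define

$$\xi_j=\psi_j(x')-q\psi_j,\qquad d_j=\tilde f_j(z)-q\psi_j,\qquad G_j=\langle\xi_j,Wd_j\rangle.$$

Let $\eta=1/128$. The test has a cost $\Phi_\iota$, a gain $g_\iota$, and a variance bound $s_\iota$, which we view as functions of $(z,q,x';W)$:

| Level | $\Phi_\iota$ | $g_\iota$ | $s_\iota$ |
|---|---|---|---|
| $0$ | $\frac\eta2\lVert d_0\rVert_W^2$ | $\eta G_0$ | $4\eta^2\lVert d_0\rVert_W^2$ |
| $k\ge1$ | $\frac\eta{2b_k}(\lVert d_k\rVert_W^2-\lVert d_{k-1}\rVert_W^2)$ | $\frac\eta{b_k}(G_k-G_{k-1})$ | $\frac{\eta^2}{b_k^2}(42u_k+2\lVert\Delta_k(z)\rVert)^2$ |

They have the following properties.

**(T1)** *For $W\in\mathcal W$ we have $g_\iota^2\le s_\iota\le1/4$. Both functions are affine in $W$, with gradients of Hilbert–Schmidt norm at most $1/2$ and $1/4$ respectively.*

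At level 0, this follows from $\|\xi_0\|,\|d_0\|\le2$ and the Cauchy–Schwarz inequality. At level $k\ge1$, write

$$G_k-G_{k-1}=\langle\xi_k-\xi_{k-1},Wd_k\rangle+\langle\xi_{k-1},W(d_k-d_{k-1})\rangle.$$

For any $W$ of operator norm at most one, the absolute value is at most

$$6u_k\cdot6+2(\|\Delta_k\|+3u_k)=42u_k+2\|\Delta_k\|\le58b_k.$$

**(T2)** *Along the segment $q_\lambda=(1-\lambda)q+\lambda\delta_{x'}$, the derivative of $\Phi_\iota$ at $\lambda=0$ is $-g_\iota$, and its second derivative is at most $1/b_k$.*

Indeed, replacing $q$ by $q_\lambda$ replaces $d_j$ by $d_j-\lambda\xi_j$.

### 2.3 The Estimator

There are finitely many tests. Let $\Gamma$ be the largest value of $1/b_k$ among them.

> **Algorithm 1** Simultaneous VAML
>
> **Input:** the data and at most four admissible families.
>
> For each test $\iota$, of level $k$, set $w_{1,\iota}=2^{-k-3}/\prod_{j\le k}|\mathcal T_j|$. Set $W_{1,\iota}=I$ if $\mathcal W=\{I\}$, and $W_{1,\iota}=0$ otherwise.
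>
> **For** $t=1,\dots,m$:
>
> 1. For every $z$, let $\mathcal Q_{t,z}$ minimize, to within $1/(2m^2\Gamma)$ over all distributions $q$,
> $$\Phi_t(z,q)=\sum_\iota w_{t,\iota}\Phi_\iota(z,q;W_{t,\iota})\Big/\sum_\iota w_{t,\iota}.$$
> 2. Let $g_{t,\iota}(W)$ and $s_{t,\iota}(W)$ be the values of $g_\iota$ and $s_\iota$ at $(Z_t,\mathcal Q_{t,Z_t},X_t';W)$.
> 3. Set $w_{t+1,\iota}=w_{t,\iota}\,(1+g_{t,\iota}(W_{t,\iota}))$.
> 4. If $\mathcal W=\mathcal S$, let $W_{t+1,\iota}$ be the projection of $W_{t,\iota}+m^{-1/2}\nabla(g_{t,\iota}-s_{t,\iota})$ onto $\mathcal S$. Otherwise keep $W_{t+1,\iota}=I$.
>
> **Return** $\hat{\mathcal P}=\frac1m\sum_{t=1}^m\mathcal Q_t$.

Step 1 can be carried out measurably. The objective depends continuously on finitely many means $q\psi_j$, which lie in separable spaces. Hence one countable list of distributions has the same infimum for every $z$ and $t$, and we take the first element of the list that meets the tolerance. In particular, $\hat{\mathcal P}$ is a probability kernel.

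## 3 STATISTICAL ANALYSIS OF SIMULTANEOUS VAML

We assume that all functions in $\mathcal F$ are bounded by one in absolute value.

**Assumption A1 (Capacity of the Model Space)** For every $u>0$ and every finite sequence $z_1,\dots,z_N$, the class $\mathcal M$ has a $u$-cover of log-cardinality at most $(B/u)^{2\alpha}$ in the distance

$$\Big(\frac1N\sum_i\sup_{V\in\mathcal F}|(\mathcal P_{z_i}-\mathcal P'_{z_i})V|^2\Big)^{1/2}.$$

Farahmand et al. [2017] impose this entropy bound in an $L_2$ distance between next-state distributions, which they use to control differences of feature predictions. The $L_2$ distance between densities with respect to any probability measure dominates our distance. Multiplicative constants can be absorbed into $B$.

Define

$$\varepsilon_n=\Big(\frac{B^{2\alpha}}n\Big)^{\frac1{1+\alpha}}+\frac{\log(e/\delta)}n.$$

**Theorem 1.** *Let $\mathcal F$ be given by (1) with $1\le p\le\infty$, and let Assumption A1 hold. There is a choice of families in Algorithm 1 such that, for every $\nu$ and $\mathcal P^*$, the following hold with probability at least $1-\delta$:*

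$$L_{\rm in}(\hat{\mathcal P})\le\inf_{\mathcal P\in\mathcal M}L_{\rm in}(\mathcal P)+c\,\varepsilon_n,\tag{4}$$

*and, simultaneously for all $V\in\mathcal F$,*

$$\ell(\hat{\mathcal P};V)\le\inf_{\mathcal P\in\mathcal M}\ell(\mathcal P;V)+c\,\varepsilon_n+c\min\Big\{\frac{p\log(en)}n,\frac1{\sqrt n}\Big\}.\tag{5}$$

*In particular, the remainder in (5) also bounds $\mathrm{Reg}_{\rm out}$.*

Inequality (4) has the same benchmark and leading constant as (2), with a faster rate and no dependence on $p$. Inequality (5) strengthens the benchmark itself. For example, suppose that each $V$ is predicted exactly by some model. Then (5) gives $L_{\rm out}(\hat{\mathcal P})\to0$, even if every individual model has a large loss.

Planners often use functions $V=\max_aQ(\cdot,a)$, which are not linear in the parameters. The next result covers such spaces.

**Assumption A2 (Capacity of the Value Function Space)** For some $D\ge0$ and all $0<u\le1$, the space $\mathcal F$ has a supremum-norm $u$-cover of log-cardinality at most $(B/u)^{2\alpha}+D\log(3/u)$.

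**Theorem 2.** *Under Assumptions A1 and A2, there is a choice of families such that, for every $\nu$ and $\mathcal P^*$, with probability at least $1-\delta$,*

$$\mathrm{Reg}_{\rm all}\le c\Big(\varepsilon_n+\frac{D\log(en)}n\Big).$$

*Proof of Theorems 1 and 2.* Proposition 3 below bounds the regret on every admissible input family by $c(\varepsilon+\beta)$. It remains to choose the families. All regrets are at most 4, so we may omit a family whose $\varepsilon$ exceeds one. If no family remains, any kernel will do.

For Theorem 2, take

$$\mathcal T=\{(V,\ z\mapsto\mathcal P_zV):V\in\mathcal F,\ \mathcal P\in\mathcal M\},\quad\mathcal W=\{I\},\quad\varepsilon=c_0\Big(\varepsilon_n+\frac{D\log(en)}n\Big).$$

Combining $u_k/2$-covers of $\mathcal F$ and $\mathcal M$, and using $\varepsilon\ge1/n$, gives

$$\log\mathcal N(u_k,\mathcal T)\le2\Big(\frac{2B}{u_k}\Big)^{2\alpha}+D\log\frac6{u_k}\le c\big(B^{2\alpha}\varepsilon^{-\alpha}+D\log(en)\big)4^{\alpha k}.$$

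For a large enough $c_0=c_0(\alpha)$ this is at most $h_k$, and the family is admissible. This proves Theorem 2.

For Theorem 1, we use three families. The first two have $\mathcal T=\{(\phi,\ z\mapsto\mathcal P_z\phi):\mathcal P\in\mathcal M\}$ and $\varepsilon=c_0\varepsilon_n$. They are admissible by Assumption A1, because $\sup_{V\in\mathcal F}|(\mathcal P_z-\mathcal P'_z)V|=\|(\mathcal P_z-\mathcal P_z')\phi\|$.

- The first has $\mathcal W=\{I\}$ and gives (4).
- The second has $\mathcal W=\mathcal S$. Taking $W=\theta\otimes\theta$ gives $\mathrm{Reg}_{\rm all}\le c(\varepsilon_n+n^{-1/2})$.
- If $p<\infty$, Assumption A2 holds with $D=p$. The third family is then that of Theorem 2, and gives $\mathrm{Reg}_{\rm all}\le c(\varepsilon_n+p\log(en)/n)$.

The last two bounds together give (5). ∎

**Proposition 3.** *With probability at least $1-\delta$, for every input family, every $\tau\in\mathcal T$, and every $W\in\mathcal W$,*

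$$\mathrm{Reg}(\hat{\mathcal P};\tau,W)\le c(\varepsilon+\beta).$$

*Proof.* For a function $F(z,q,x')$, write

$$\bar{\mathbb E}F=\frac1m\sum_{t=1}^m\iint F(z,\mathcal Q_{t,z},x')\,\mathcal P_z^*(dx')\,\nu(dz).$$

Given $\tau=(\psi,f)$, let $(\psi_k,f_k)$ be a nearest element of $\mathcal T_k$. Every initial segment of this sequence is a test, since $u_k+u_{k-1}=3u_k$.

Propositions 4 and 5, proved next, provide an event of probability at least $1-\delta$ on which the following hold. For every test $\iota$, of level $k$, and every $W\in\mathcal W$,

$$\bar{\mathbb E}\,g_\iota(W)\le4\,\bar{\mathbb E}\,s_\iota(W)+c(h_k/m+\beta).\tag{6}$$

For every task, its nearest elements satisfy

$$\int\|f-f_0\|^2d\nu\le c\varepsilon,\qquad\int\|\Delta_k\|^2d\nu\le cu_k^2\ \ (1\le k\le K),\qquad\int\|f-\tilde f_K\|\,d\nu\le c\varepsilon.\tag{7}$$

We work on this event, and fix $\tau$ and $W$. Put $\xi=\psi(x')-q\psi$, $d=f(z)-q\psi$, and $G=\langle\xi,Wd\rangle$. The mean of $\xi$ under $\mathcal P_z^*$ is $y=\mathcal P_z^*\psi-q\psi$. The integrand of the regret is therefore

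$$\|y\|_W^2-\|d-y\|_W^2=2\langle y,Wd\rangle-\|d\|_W^2.$$

Since the regret is convex in the kernel,

$$\mathrm{Reg}(\hat{\mathcal P};\tau,W)\le2\,\bar{\mathbb E}G-\bar{\mathbb E}\|d\|_W^2.\tag{8}$$

We decompose $G=G_0+\sum_{k=1}^K(G_k-G_{k-1})+(G-G_K)$ and bound the three parts.

For the first, we have $\|d_0\|_W^2\le2\|d\|_W^2+2(\|f-f_0\|+u_0)^2$. As $16\eta=1/8$, inequalities (6) and (7) give

$$\bar{\mathbb E}G_0\le\tfrac18\bar{\mathbb E}\|d_0\|_W^2+c(\varepsilon+\beta)\le\tfrac14\bar{\mathbb E}\|d\|_W^2+c(\varepsilon+\beta).$$

For the second, (7) gives $\bar{\mathbb E}s_\iota\le cu_k^2/b_k^2=ch_k/m$ at level $k\ge1$. Hence, by (6) and (3),

$$\sum_{k=1}^K\bar{\mathbb E}[G_k-G_{k-1}]\le c\sum_{k=1}^K\Big(\frac{u_k^2}{b_k}+b_k\beta\Big)\le c(\varepsilon+\beta).$$

For the third,

$$|G-G_K|\le\|\xi-\xi_K\|\|d\|+\|\xi_K\|\|d-d_K\|\le6u_K+2\|f-\tilde f_K\|,$$

whose average is at most $c\varepsilon$ by (3) and (7). Substituting the three bounds into (8) finishes the proof. ∎

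**Proposition 4.** *With probability at least $1-\delta/2$, inequality (6) holds for all tests and all $W\in\mathcal W$.*

*Proof.* Condition on the held-out inputs, so that the tests are fixed. We first bound the observed gains, and then pass to their conditional expectations.

Let $\bar g_t=\sum_\iota w_{t,\iota}g_{t,\iota}(W_{t,\iota})/\sum_\iota w_{t,\iota}$. Compare $q=\mathcal Q_{t,Z_t}$ with $(1-\lambda)q+\lambda\delta_{X'_t}$. Approximate minimality and (T2) give

$$-\frac1{2m^2\Gamma}\le-\lambda\bar g_t+\frac{\Gamma\lambda^2}2.$$

Choosing $\lambda=1/(m\Gamma)$ yields $\bar g_t\le1/m$. The weights are positive by (T1), and their initial sum is at most one. Their final sum is thus at most $(1+1/m)^m\le e$.

Fix a test and drop its index. Write $r_t=g_t-s_t$. By (T1), $r_t\le g_t-g_t^2\le\log(1+g_t)$, so $\sum_tr_t(W_t)\le\log(e/w_1)$. Lemma 9 in the appendix then gives

$$\sum_tr_t(W)\le\log(e/w_1)+5m\beta\qquad\text{for all }W\in\mathcal W.\tag{9}$$

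Let $\mathbb E_t$ denote expectation given the held-out inputs and the first $t-1$ samples. Define

$$v_t(W)=\mathbb E_t[g_t(W)-4s_t(W)]-r_t(W).$$

This function is affine in $W$, and its gradient has norm at most 3. For the analysis only, run the gradient ascent of Lemma 9 on $v_1,v_2,\dots$, and call its iterates $W_t'$. If $\mathcal W=\{I\}$, set $W'_t=I$. Each $W_t'$ is determined before sample $t$, and

$$\sum_tv_t(W)\le\sum_tv_t(W_t')+5m\beta\qquad\text{for all }W\in\mathcal W.\tag{10}$$

Using $e^x\le1+x+x^2$ for $x\le1$, together with (T1), we obtain

$$e^{-r_t}\le1-g_t+s_t+2g_t^2+2s_t^2\le1-(g_t-4s_t).$$

It follows that $\mathbb E_t\exp(v_t(W_t'))\le1$. By iterated conditioning and Markov's inequality, $\sum_tv_t(W_t')\le\log(2/(w_1\delta))$ except on an event of probability at most $w_1\delta/2$. Outside that event, adding (9) and (10) gives

$$m\,\bar{\mathbb E}[g(W)-4s(W)]\le\log\frac{2e}{w_1^2\delta}+10m\beta\qquad\text{for all }W\in\mathcal W.$$

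The logarithm is at most $ch_k$ by admissibility and (3). The failure probabilities of all tests sum to at most $\delta/2$. ∎

**Proposition 5.** *With probability at least $1-\delta/2$, the inequalities (7) hold for all tasks in all input families.*

*Proof.* At fine scales, empirical closeness need not imply comparable closeness in $L_2(\nu)$. We show that it does after clipping.

Fix a family and $k\le K$. Consider the functions $\min\{\|f-f'\|,b_k\}$, where $f$ and $f'$ range over the second components of tasks. In every empirical $L_2$ distance, they have a $2u_k$-cover of size at most $e^{2h_k}$. Apply Lemma 10 to the held-out inputs with $x=h_k+k$. Writing $y_k(z)=\|f(z)-f_k(z)\|$, we obtain

$$\int\min\{y_k,b_k\}^2d\nu\le cu_k^2\qquad\text{for all tasks.}\tag{11}$$

The total failure probability over all levels and families is at most $4\cdot\frac\delta{16}\sum_ke^{-k}\le\delta/2$.

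The first inequality in (7) follows from (11), since $y_0\le2$ and $b_0=1$. The second follows from (11) and

$$\|\Delta_k\|\le\min\{y_k+y_{k-1},2b_{k-1}\}\le8\min\{y_k,b_k\}+2\min\{y_{k-1},b_{k-1}\}.$$

For the third, fix $z$ and consider the first $k\le K$ with $y_k(z)>b_k$.

- If there is none, no increment is clipped, and $\|f-\tilde f_K\|=y_K\le b_K$.
- If $k=0$, then $\|f-\tilde f_K\|\le6\le20b_0$.
- If $k\ge1$, then $\tilde f_{k-1}(z)=f_{k-1}(z)$, so $\|f-\tilde f_K\|\le b_{k-1}+\sum_{j\ge k}2b_{j-1}\le20b_k$.

By (11), $\nu(y_k>b_k)\le cu_k^2/b_k^2$. Therefore

$$\int\|f-\tilde f_K\|\,d\nu\le b_K+c\sum_k u_k^2/b_k\le c\varepsilon.\qquad∎$$

Because the guarantee is simultaneous in $V$, it applies to a value function computed from $\hat{\mathcal P}$, even for a reward revealed after learning. Let $\mathcal A$ be finite. For a fixed initial distribution and a discount factor $\gamma<1$, let $J(\pi)$ be the expected return of a policy $\pi$, and let $\mu^\pi$ be its normalized discounted state-action occupancy under $\mathcal P^*$.

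**Corollary 6.** *Suppose that $\mathrm{Reg}_{\rm all}\le\epsilon$ and that $\|d\mu^\pi/d\nu\|_{L_2(\nu)}\le C$ for all $\pi$. Take any bounded reward $R$ and any bounded $Q$ with $V=\max_aQ(\cdot,a)\in\mathcal F$. The greedy policy $\hat\pi$ of $Q$ satisfies*

$$\sup_\pi J(\pi)-J(\hat\pi)\le\frac{2C}{1-\gamma}\Big[\|R+\gamma\hat{\mathcal P}V-Q\|_{L_2(\nu)}+\gamma\sqrt{\inf_{\mathcal P\in\mathcal M}\ell(\mathcal P;V)+\epsilon}\Big].$$

*Proof.* We use the telescoping argument of Xie and Jiang [2020]. Since $V(x)\ge Q(x,a)$,

$$(1-\gamma)(J(\pi)-\mathbb EV(X_0))=\int(R+\gamma\mathcal P^*V-V)\,d\mu^\pi\le\int(R+\gamma\mathcal P^*V-Q)\,d\mu^\pi,$$

with equality for $\hat\pi$. Subtracting and using the Cauchy–Schwarz inequality gives $(1-\gamma)(J(\pi)-J(\hat\pi))\le2C\|R+\gamma\mathcal P^*V-Q\|_{L_2(\nu)}$. Now replace $\mathcal P^*$ by $\hat{\mathcal P}$ using the triangle inequality. ∎

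## 4 ON THE OPTIMALITY OF THE BOUNDS

The dimension is absent from (4) but present in (5). We show that this difference is unavoidable, even with only two models. The estimators in this section may be randomized and may know $\nu$.

**Theorem 7.** *Let $B\ge2$, $\delta\le1/16$, and $\varepsilon_n\le1$. There is an absolute constant $c_1>0$ with the following property. For each statement below, there are a finite state space, $\nu$, $\mathcal F$, and $\mathcal M$ satisfying Assumption A1, such that for every estimator some $\mathcal P^*$ makes the stated inequality hold with probability greater than $\delta$.*

1. *For any $p$, with $\mathcal F$ of the form (1): $\min\{\mathrm{Reg}_{\rm in},\mathrm{Reg}_{\rm out}\}\ge c_1\varepsilon_n$.*
2. *With $|\mathcal M|=2$ and $\mathcal F$ satisfying Assumption A2 with $D=0$: $\mathrm{Reg}_{\rm all}\ge c_1\varepsilon_n$.*
3. *For any $p\ge2$, with $|\mathcal M|=2$ and $\mathcal F$ of the form (1): $\mathrm{Reg}_{\rm out}\ge c_1\min\{p/n,n^{-1/2}\}$.*

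Thus (4) is minimax optimal under Assumption A1, and Theorem 2 is minimax optimal for $D=0$. Inequality (5) is optimal for both $\mathrm{Reg}_{\rm out}$ and $\mathrm{Reg}_{\rm all}$ when $p\ge\sqrt n$ or $p\log(en)\le n\varepsilon_n$. For other $p$, it is optimal up to a factor $\log(en)$.

All our examples have one action. The distribution $\nu$ is supported on *input* states, whose features are zero. These lead to absorbing *output* states, which we identify with their feature vectors. Let $e_0,e_1,\dots$ be orthonormal, and write $\phi_j=\langle e_j,\phi\rangle$. In each case it suffices to prove the probability bound for a randomly drawn $\mathcal P^*$.

*Proof of Theorem 7.* **Parts 1 and 2.** We treat the two terms of $\varepsilon_n$ separately, and use the example for the larger term.

For the second term, take one input, with output $\pm e_0$ of mean $ae_0$ or $-ae_0$, where $a^2=\log(1/\delta)/(16n)$. Let $\mathcal M$ consist of these two kernels. For Part 2, take $\mathcal F=\{\phi_0\}$. The Kullback–Leibler divergence between the two sample distributions is

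$$na\log\frac{1+a}{1-a}\le\frac83na^2=\frac16\log\frac1\delta.$$

Any test between two distributions has maximal error probability at least $\frac14e^{-\mathsf{KL}}$ [Tsybakov, 2009, Theorem 2.2]. So for one of the two kernels, $\ell(\hat{\mathcal P};\phi_0)\ge a^2$ with probability at least $\delta^{1/6}/4>\delta$. The true kernel is in $\mathcal M$, so all three excess losses are then at least $a^2$.

The first term of $\varepsilon_n$ equals $x/n$, where $x=(B^2n)^{\alpha/(1+\alpha)}\le n$. If $x<2$, the second term is the larger one. Otherwise set

$$r=\lfloor x/2\rfloor,\qquad a^2=\frac r{16n}\ge\frac x{64n},\qquad\text{so that}\qquad2r\le\Big(\frac B{2a}\Big)^{2\alpha}.\tag{12}$$

Take $r$ equally likely inputs. For $\sigma\in\{\pm1\}^r$, let $\mathcal P^\sigma$ send input $j$ to $\pm e_0$ with mean $a\sigma_je_0$. Draw $\sigma$ uniformly and set $\mathcal P^*=\mathcal P^\sigma$. By Lemma 11, $\ell(\hat{\mathcal P};\phi_0)\ge a^2/8$ with probability at least $1/7$.

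For Part 1, let $\mathcal M=\{\mathcal P^\sigma\}_\sigma$. This class has $2^r$ elements and diameter at most $2a$, so Assumption A1 follows from (12). It contains $\mathcal P^*$, which proves the claim.

For Part 2, let $\mathcal M=\{\mathcal P^{(1)},\mathcal P^{(2)}\}$, where $\mathcal P^{(1)}$ sends input $j$ to $e_j$ and $\mathcal P^{(2)}$ sends it to $0$. Any two-element class satisfies Assumption A1, since $B\ge2$. Let

$$U_\sigma=a\sum_{j=1}^r\sigma_j\phi_j,\qquad\mathcal F=\{U_\sigma\}_\sigma\cup\{U_\sigma+\phi_0\}_\sigma.$$

These $2^{r+1}$ functions are bounded by one and form two sets of diameter at most $2a$. Assumption A2 therefore follows from (12) and $B\ge2$. For the true $\sigma$,

$$\ell(\mathcal P^{(1)};U_\sigma+\phi_0)=\ell(\mathcal P^{(2)};U_\sigma)=0.$$

Since $V\mapsto\sqrt{\ell(\hat{\mathcal P};V)}$ is a seminorm, $\mathrm{Reg}_{\rm all}\ge\ell(\hat{\mathcal P};\phi_0)/4$. This proves Part 2.

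**Part 3.** We again make each model exact in one direction. We then add error in one of these two directions that no estimator can remove or locate. Set

$$r=\min\{p-1,\lfloor\sqrt n\rfloor\},\qquad a^2=r/(16n),$$

so that $ra^2\le1$. Take $r$ *frequent* inputs, each of mass $1/(9r)$, and $N$ *rare* inputs, each of mass $8/(9N)$. Draw $\sigma\in\{\pm1\}^r$, $i\in\{1,2\}$, and $\omega\in\{\pm1\}^N$ independently and uniformly. Define the unit vectors

$$\theta_1=\frac{e_0+a\sum_j\sigma_je_j}{\sqrt{1+ra^2}},\qquad\theta_2=\frac{\sum_j\sigma_je_j}{\sqrt r}.$$

On frequent inputs, $\mathcal P^*$, $\mathcal P^{(1)}$, and $\mathcal P^{(2)}$ are as in Part 2. Both models send rare inputs to $0$.

At rare input $s$, the true kernel first draws an index $l$ with probabilities $\kappa_0=1/2$ and $\kappa_1=\dots=\kappa_r=1/(2r)$. It then outputs $\pm e_l$, where the sign has mean $\omega_s\langle\theta_i,e_l\rangle/(2\sqrt r\kappa_l)$. This mean lies in $[-1,1]$, because $|\langle\theta_i,e_l\rangle|\le r^{-1/2}$ for $l\ge1$. Thus

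$$\mathcal P_s^*\phi=\omega_s\theta_i/(2\sqrt r).$$

*The loss of model $i$.* The loss $L_{\rm out}(\mathcal P)$ is the largest eigenvalue of $\int((\mathcal P_z-\mathcal P_z^*)\phi)^{\otimes2}d\nu$. For $\mathcal P^{(i)}$, the rare inputs contribute $\lambda\,\theta_i\otimes\theta_i$, where $\lambda=2/(9r)$. The frequent inputs contribute

$$\frac1{9r}\sum_j(e_j-a\sigma_je_0)^{\otimes2}\quad\text{if }i=1,\qquad\frac{a^2}9\,e_0^{\otimes2}\quad\text{if }i=2.$$

In each case this operator annihilates $\theta_i$. Its norm is $(1+ra^2)/(9r)$ or $a^2/9$ respectively, and both are at most $\lambda$. Hence $L_{\rm out}(\mathcal P^{(i)})=\lambda$.

*The estimator on frequent inputs.* Consider an idealized experiment in which all signs observed at rare inputs are fresh fair coins. There, $i$ is independent of $\sigma$ and the data. By Lemma 11, with probability at least $1/7$, the frequent inputs contribute at least $a^2/72$ to $\ell(\hat{\mathcal P};\phi_0)$. Now

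$$e_0=\sqrt{1+ra^2}\,\theta_1-a\sqrt r\,\theta_2,$$

and $(\sqrt2+1)^2<6$. On this event, the frequent inputs therefore contribute at least $a^2/432$ to one of $\ell(\hat{\mathcal P};V_{\theta_1})$ and $\ell(\hat{\mathcal P};V_{\theta_2})$. By independence of $i$, they contribute this much to $\ell(\hat{\mathcal P};V_{\theta_i})$ with probability at least $1/14$.

If no rare input is sampled twice, each $\omega_s$ is used at most once, and the observed signs are indeed independent and fair. The real and idealized distributions of $(\sigma,i,\text{data})$ thus differ by at most $n^2/N$ in total variation.

*The estimator on rare inputs.* Let $y_s=\hat{\mathcal P}_sV_{\theta_i}\in[-1,1]$. The contribution of the rare inputs to $\ell(\hat{\mathcal P};V_{\theta_i})$ is

$$\frac8{9N}\sum_s\Big(y_s-\frac{\omega_s}{2\sqrt r}\Big)^2\ge\lambda-\frac1N\Big|\sum_s\omega_sy_s\Big|.$$

Sampled inputs contribute at most $n$ to the last sum in absolute value. Given $\sigma$, $i$, the data, and the estimator's randomness, the remaining $\omega_s$ are independent fair signs. Their contribution has mean zero and variance at most $N$. By Chebyshev's inequality, the displayed quantity is at least $\lambda-a^2/864$ with probability tending to one as $N\to\infty$, uniformly over estimators.

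For large enough $N$, we conclude that with probability greater than $1/16$,

$$\mathrm{Reg}_{\rm out}\ge\ell(\hat{\mathcal P};V_{\theta_i})-\lambda\ge a^2/864.$$

Since $r\ge\frac12\min\{p,\sqrt n\}$, this proves Part 3. ∎

The output of Algorithm 1 need not belong to $\mathcal M$, or even to its convex hull. This freedom is necessary.

**Proposition 8.** *For every $n$, there is a finite example with $p=2$ and $|\mathcal M|=2$ having the following property. Suppose that an estimator always returns, at each input, a mixture of the two models. Then for some $\mathcal P^*$, it has $\mathrm{Reg}_{\rm all}\ge\mathrm{Reg}_{\rm out}\ge1/16$ with probability at least $1/3$.*

*Proof.* Take one input $z_0$ of mass $1/2$, and $N=6n^2$ rare inputs that share the remaining mass equally. For $l\in\{1,2\}$, model $l$ sends $z_0$ to $e_l/\sqrt2$ and sends rare inputs to $0$.

Draw $i$ and $\omega$ uniformly as before. The true kernel sends $z_0$ to $0$. It sends rare input $s$ to $(\omega_se_i\pm e_{3-i})/\sqrt2$, with a fresh fair sign. Model $3-i$ then has $L_{\rm out}=1/4$.

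If the estimator gives model $l$ weight $q_l$ at $z_0$, then $\ell(\hat{\mathcal P};\phi_i)=(1+q_i^2)/4$. Given that no rare input is repeated, the data are independent of $i$. So $q_i\ge1/2$ with probability at least $1/2-n^2/N=1/3$. ∎

Farahmand et al. [2017, Appendix A] proposed minimizing $L_{\rm out}$ over $\mathcal M$. Proposition 8 shows that no sample size independent of the state space suffices to find a near-minimizer within $\mathcal M$. Theorem 1 shows that a kernel outside $\mathcal M$ can nevertheless match the minimum value.

## 5 DISCUSSION AND FUTURE WORK

We showed that one transition kernel can match the best available model on every value function at once, and we determined the statistical price up to one logarithmic factor.

Several works have developed VAML in other directions. Iterative VAML [Farahmand, 2018] refits the model to the current value function at each planning step, whereas our kernel is fitted once. Grimm et al. [2020] study models that are exactly equivalent on a set of value functions. Voloshin et al. [2021] and Dann et al. [2026] analyze minimax objectives tied to policy evaluation, with guarantees relative to one best model in the class. Voelcker et al. [2025] correct the bias caused by sampling from the model. Outside reinforcement learning, Chai et al. [2026] give localized oracle inequalities for neural conditional generators under a kernel loss of the same type as $L_{\rm in}$. We know of no earlier minimax rates for $\mathrm{Reg}_{\rm out}$ or $\mathrm{Reg}_{\rm all}$.

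The two closest results come from regression and online prediction. Rakhlin et al. [2017] obtain the rate $n^{-1/(1+\alpha)}$ with leading constant one for a single scalar target. Applying their method to each $V$ separately gives neither a common kernel nor an event that holds uniformly in $V$. Chernov and Vovk [2009] show that one forecaster can compete with finitely many experts, each judged by its own mixable proper loss. The finite-class idea at the start of Section 2 is theirs, and it gives a remainder of order $\log(|\mathcal M||\mathcal F|)/n$. Applied to a single cover, that bound gives only $n^{-1/(1+2\alpha)}+p\log n/n$, and it gives nothing when $p=\infty$.

Competing under many losses is also the goal of omniprediction [Gopalan et al., 2022]. Recent work treats mixable proper losses [Liu et al., 2026] and multiclass outcomes [Hu et al., 2026]. Dimension-free calibration for kernel-defined tests appears in Tang et al. [2025] and Farina and Perdomo [2026]. Our results add fast rates under empirical entropy for general next-state spaces, together with lower bounds that identify the effect of the value function space.

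The proofs also borrow several techniques. The weight update is that of Cesa-Bianchi et al. [2007]. Chaining within an online algorithm follows Gaillard and Gerchinovitz [2015], and clipping at scale-dependent levels is modeled on Ossiander [1987]. The use of an auxiliary online learner to prove a martingale bound follows Rakhlin and Sridharan [2017]. Hiding structure in rarely sampled points is a standard birthday argument, used for density estimation by Bousquet et al. [2019].

Two questions remain open. We do not know whether the factor $\log(en)$ in (5) is necessary for intermediate $p$. Also, Algorithm 1 enumerates covers and is not computationally efficient in general. It would be useful to obtain the same guarantee using only an optimization oracle for $\mathcal M$.

## A AUXILIARY RESULTS

### A.1 Online Gradient Ascent

**Lemma 9** (Zinkevich, 2003). *Let $r_1,\dots,r_m$ be affine functions on $\mathcal S$ whose gradients have norm at most 3. Let $W_1=0$, and let $W_{t+1}$ be the projection of $W_t+m^{-1/2}\nabla r_t$ onto $\mathcal S$. Then $\sum_t(r_t(W)-r_t(W_t))\le5\sqrt m$ for every $W\in\mathcal S$.*

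*Proof.* Projection does not increase the distance to $W$, so

$$\|W_{t+1}-W\|_{\rm HS}^2\le\|W_t-W\|_{\rm HS}^2-2m^{-1/2}(r_t(W)-r_t(W_t))+9/m.$$

Sum over $t$ and use $\|W\|_{\rm HS}\le1$. ∎

### A.2 Empirical and Population Norms

The following is a variant of Theorem 11.2 of Györfi et al. [2002].

**Lemma 10.** *Let $\mathcal G$ be a class of functions $\mathcal Z\to[0,b]$, and put $h=mu^2/b^2$. Suppose that $\mathcal G$ has a $2u$-cover of size at most $e^{2h}$ in every empirical $L_2$ distance. Let $Z_1,\dots,Z_m$ be i.i.d. from $\nu$, and let $x>0$. With probability at least $1-e^{-x}$, every $g\in\mathcal G$ satisfies*

$$\int g^2d\nu\le\frac{12}m\sum_ig(Z_i)^2+120u^2+\frac{10b^2x}m.$$

*Proof.* Let $S=b^{-2}\sup_g\sum_i(\int g^2d\nu-12g(Z_i)^2)$. Define $S'$ in the same way with $g(Z_i')^2$ in place of $\int g^2d\nu$, where $Z'_1,\dots,Z'_m$ is an independent sample. Jensen's inequality gives $\mathbb Ee^{S/10}\le\mathbb Ee^{S'/10}$.

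Condition on the unordered pairs $\{Z_i,Z_i'\}$, and take a $2u$-cover on these $2m$ points. If $\bar g$ is the center for $g$, then $g^2\le2\bar g^2+2(g-\bar g)^2$ and $g^2\ge\bar g^2/2-(g-\bar g)^2$. The squared differences sum to at most $8mu^2$, so

$$S'\le96h+2b^{-2}\max_{\bar g}\sum_i\big(\bar g(Z_i')^2-3\bar g(Z_i)^2\big).$$

The orders within the pairs are independent and uniform. For two numbers $a,a'\in[0,1]$ in random order, the inequality $e^y\le1+y+y^2$ for $y\le1$ gives

$$\mathbb Ee^{(a'-3a)/5}\le1-\frac{a+a'}5+\frac{5(a^2+a'^2)}{25}\le1.$$

Summing over the cover, $\mathbb Ee^{S'/10}\le e^{9.6h+2h}\le e^{12h}$. Markov's inequality finishes the proof. ∎

### A.3 Estimating Many Signs

The next lemma is an instance of Assouad's method [Tsybakov, 2009].

**Lemma 11.** *Let $1\le r\le n$ and $a^2=r/(16n)$, and let $\sigma$ be uniform on $\{\pm1\}^r$. Given $\sigma$, we observe $n$ i.i.d. samples whose input distribution does not depend on $\sigma$. Each input $j\le r$ has probability at most $1/r$ and reveals a sign with mean $a\sigma_j$. The output distribution at any other input does not depend on $\sigma$. Then any estimates $\hat y_1,\dots,\hat y_r$ satisfy*

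$$\mathbb P\Big\{\frac1r\sum_j(\hat y_j-a\sigma_j)^2\ge\frac{a^2}8\Big\}\ge\frac17.$$

*Proof.* If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between their sample distributions is at most $\frac nr\cdot\frac83a^2=\frac16$. By Pinsker's inequality, their total variation distance is below $1/2$. So the sign of $\hat y_j$, with ties broken arbitrarily, is wrong with probability at least $1/4$.

The fraction of wrong signs is at most one and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. Each wrong sign contributes at least $a^2$ to the sum. ∎
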